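# The Message Complexity of Superlinear Convergence in Network Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed Newton methods for network flow pay for fast local convergence with communication. We determine the worst-case price up to constant factors. A message is one real number sent at most $R$ hops, the topology is known in advance, and local computation is deterministic and algebraic. For smooth, strongly convex edge costs with Lipschitz second derivatives, the number of messages needed for local convergence of order $p>1$ on the worst network with at most $m$ edges is
$$\Theta\Big(m\log(2p)+\frac{m^{3/2}}{R}\Big(1+\frac{\log p}{\log m}\Big)\Big).$$
The lower bound holds on a planar grid, where even superlinear convergence for quadratic costs needs $\Omega(m^{3/2}/R)$ messages. The upper bound holds on every connected network, whatever its condition number. It rests on an exact solver for symmetric diagonally dominant M-matrices (SDDM) that sends $O(m+m^{3/2}/R)$ messages.

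## I. INTRODUCTION

Dual gradient methods for network flow are easy to distribute, but their convergence is only linear. Second order methods speed them up by approximating the Newton direction, which solves a Laplacian system. Zargham et al. [2] truncate a Neumann series. Tutunov, Bou Ammar and Jadbabaie [1] distribute the solver of Peng and Spielman [3]. They obtain an $\epsilon$-close direction with
$$O\big(n\beta(\kappa/R+Rd_{\max})\log(1/\epsilon)\big)$$
messages. Here $n$ is the number of nodes, $d_{\max}$ the largest degree, $\kappa$ the condition number, and $\beta$ a bound on the size of an $R$-hop neighborhood.

For fixed $\epsilon$, however, the quadratic decrease guaranteed in [1] stops at a positive threshold and gives way to a linear terminal phase. We ask how far this message bound can be lowered by a method that has no such terminal phase, and what each further increase in the order of convergence costs.

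Theorem 4 answers both questions for deterministic algebraic protocols with known topology, in the worst case over networks with at most $m$ edges. It covers every $R$ and every order $p>1$. On a grid with $R=1$, for example, the bound of [1] is $O(m^2\log(1/\epsilon))$ per iteration. We compute the exact direction with $O(m^{3/2})$ messages and show that every superlinear protocol in this class needs $\Omega(m^{3/2})$, whether or not it resembles Newton's method. For bounded degree and $R=1$, the factor $\kappa\log(1/\epsilon)$ can be replaced by $\sqrt\kappa\log n$, but superlinear convergence rules out $o(\sqrt\kappa)$. These lower bounds concern the limit of small initial error. They do not apply to solving a system to one fixed accuracy.

Earlier lower bounds for distributed Laplacian solvers count rounds of short bit strings [4], [5]. Real-valued messages go back to Abelson [6]; see [7] for recent work. The closest result is that of Luo and Tsitsiklis [8]. For a restricted class of protocols, they show that two parties holding dense $r\times r$ matrices need $\Omega(r^2)$ messages to compute an entry of the inverse of the sum exactly. Li et al. [9] prove an analogue over finite fields. Our setting has approximate outputs, nonlinear costs, and only one Hessian parameter per edge. Order bounds in the tradition of Kung and Traub [10], [11] charge for function evaluations, which are free here.

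Our algorithm combines nested dissection [12] with a variant of ball growing [13]. Reusing a factorization is due to Shamanskii [14], and Deng and Wang [15] reuse it as a preconditioner for later Newton steps. The lower bounds use products of harmonic functions, as in inverse problems for resistor networks [16], and a Wronskian estimate in the spirit of Dwork and Robba [17].

Section II collects background, and Section III defines the problem and the model. Section IV presents the solver and the Newton method. Section V proves the lower bounds, and Section VI concludes. All lemmas are proved in the Appendix.

## II. BACKGROUND

### A. SDDM Linear Systems

Throughout, $\mathcal G=(V,E)$ is a connected simple graph with $n$ nodes and $m\ge2$ arbitrarily oriented edges. Its incidence matrix is $A$, its Laplacian is $\mathcal L=AA^{\mathsf T}$, and $\|x\|_{\mathcal L}=\|A^{\mathsf T}x\|_2$. The condition number $\kappa(\mathcal L)$ is the ratio of the extreme nonzero eigenvalues. For $C\subseteq V$, let $\operatorname{vol}(C)$ be the sum of the degrees in $C$ and $\operatorname{cut}(C)$ the number of edges leaving $C$.

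An SDDM matrix on $\mathcal G$ is symmetric, positive definite and diagonally dominant, with nonpositive off-diagonal entries supported on $E$. Eliminating some variables leaves the Schur complement on the others. It is positive definite and can be formed in stages.

### B. Series & Derivations

Let $U$ be an open ball with coordinates $\omega$. Let $\mathbb F$ be the fraction field of the real analytic functions on $U$, and let $\mathbb K=\mathbb F((s))$ be the field of formal Laurent series.

We write $\nu(x)$ for the lowest exponent in $x$, with $\nu(0)=\infty$ and with the minimum taken over the entries of a vector. We call $x$ *integral* if $\nu(x)\ge0$, and then $[x]$ denotes its coefficient of $s^0$.

Partial derivatives in $\omega$ act on coefficients. For a set $P$ of coordinates and $u\in\mathbb K^P$, put $D_u=\sum_{i\in P}u_i\partial_i$. It acts entrywise on vectors, and
$$\nu(D_ux)\ge\nu(x)\qquad\text{for integral }u.\tag{1}$$

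Fix a positive integer $\tau$ and put $t=s^\tau$. A function on $U\times(0,t_0)$ is *regular* if it equals $s^{-c}F(\omega,s)$, with $c$ an integer and $F$ analytic near $\overline U\times[0,t_0^{1/\tau}]$. We identify it with its series in $\mathbb K$. The next lemma is a form of Puiseux's theorem with parameters [18].

**Lemma 1.** *Finitely many semialgebraic functions on $U\times(0,t_0)$ become regular, with a common $\tau$, after $U$ is replaced by a suitable sub-ball and $t_0$ is decreased.*

Given regular functions $z_1,z_2,\dots$, which will be messages, define
$$T_j(P)=\{u\in\mathbb K^P: D_uz_1=\dots=D_uz_j=0\}.$$
These are the perturbations of $P$ that the first $j$ messages fail to detect. A regular function *ignores $P$ given $z_1,\dots,z_j$* if its value is determined by $t$, the coordinates outside $P$, and $z_1,\dots,z_j$.

**Lemma 2.** *(a) If $x$ ignores $P$ given $z_1,\dots,z_j$, then $D_ux=0$ for all $u\in T_j(P)$.*

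*(b) Let $P,P'$ be disjoint, and suppose that each $z_i$ ignores $P$ or ignores $P'$ given its predecessors. Then $D_vu\in T_j(P)$ for all $u\in T_j(P)$ and $v\in T_j(P')$.*

## III. NETWORK FLOW OPTIMIZATION

### A. The Dual Problem

As in [1], we minimize $\sum_e\Phi_e(x_e)$ subject to $Ax=b$, where $b\perp\mathbf 1$. Fix constants $0<\gamma<\Gamma$ and $\delta>0$.

**Assumption 1.** Each $\Phi_e$ is twice continuously differentiable, $\gamma\le\Phi_e''\le\Gamma$, and $1/\Phi_e''$ is $\delta$-Lipschitz.

An *instance* is a choice of such costs and of $b$. With $f_e=(\Phi_e')^{-1}$, the dual gradient and Hessian are
$$g(\lambda)=Af(A^{\mathsf T}\lambda)-b,\qquad H(\lambda)=A\operatorname{diag}\big(f'(A^{\mathsf T}\lambda)\big)A^{\mathsf T}.$$
The optimum $\lambda^\star$ solves $g=0$ and is unique up to an additive constant. Since $H$ is Lipschitz and $H\succeq\mathcal L/\Gamma$, the full Newton step converges quadratically near $\lambda^\star$.

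### B. R-Hop Protocols

Node $i$ knows $\mathcal G$, $b_i$, the costs of its incident edges, and its coordinate of a starting point $\lambda_0$. A *protocol* runs for a fixed finite number of rounds. In each round, a node may send real numbers to nodes within $R$ hops. It chooses the values and recipients deterministically from its data and history. Each number sent to one recipient is one message. At the end, node $i$ outputs $\hat\lambda_i$.

The *cost* of a protocol is its largest number of messages over all inputs. A protocol may comprise many iterations of a method, with any memory between them.

**Definition 1.** A protocol is *algebraic* if, on every semialgebraic family of inputs, its communication pattern, messages and outputs are semialgebraic functions of the parameters.

This allows any bounded number of arithmetic operations, comparisons, root extractions, and evaluations of $\Phi_e$, $f_e$ and their derivatives. The bound may depend arbitrarily on $\mathcal G$ and $p$. In particular, any fixed number of iterations of [1] or [2] is algebraic. Some restriction of this kind is necessary: an arbitrary encoding could pack all the data of a subtree into one real number, and then $2(n-1)$ messages would solve the problem.

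**Definition 2.** A protocol has *order $p$* if, for every instance,
$$\|\hat\lambda-\lambda^\star\|_{\mathcal L}=O\big(\|\lambda_0-\lambda^\star\|_{\mathcal L}^{\,p}\big)\quad\text{as }\lambda_0\to\lambda^\star.$$
It is *superlinear* if the left side is $o(\|\lambda_0-\lambda^\star\|_{\mathcal L})$. The constants and neighborhoods may depend on the instance.

## IV. A DISTRIBUTED SDDM SOLVER & NEWTON METHOD

Put $W=m+m^{3/2}/R$. The constants in the message counts of this section are absolute.

### A. Exact R-Hop SDDM Solver

The solver eliminates variables along a hierarchy of clusters. The Schur complement of a large cluster can be expensive to transmit, so we weight cut edges by cluster size.

**Lemma 3.** *For every $\ell\ge(2m)^{1/6}$, there is a partition of $V$ into parts of diameter at most $2\ell$ such that*
$$\sum_{uv\in E:\ C(u)\ne C(v)}\max\{\operatorname{vol}C(u),\operatorname{vol}C(v)\}^{1/6}\le\frac{384\,(2m)^{7/6}}{\ell},$$
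*where $C(u)$ is the part containing $u$.*

Given a partition with one *center* in each part, let $X$ be the set of nodes having a neighbor in another part. Let $S(M)$ be the Schur complement of $M$ onto $X$. Vectors indexed by $X$ are stored at the centers.

**Lemma 4.** *There is a partition, depending only on $\mathcal G$, with the following properties for every SDDM system $Md=r$ on $\mathcal G$ whose rows are held by the nodes.*

1. *Reducing it to a system in $S(M)$, and later extending a vector on $X$ to all nodes by back substitution, costs $O(m+m^{5/4}/R)$.*
2. *After the reduction, a multiplication by $S(M)$ costs $O(Wm^{-1/12})$.*
3. *After a factorization of cost $O(W)$, a multiplication by $S(M)^{-1}$ costs $O(Wm^{-1/12})$.*

*In particular, the system can be solved exactly with $O(W)$ messages.*

### B. Distributed Newton Method

The matrix $M(\lambda)=H(\lambda)+e_1e_1^{\mathsf T}$ is SDDM. Summing the equations $Md=-g$ gives $d_1=0$, so their solution is a Newton direction. Algorithm 1 refreshes the Hessian inside the clusters at every step, but factors it globally only once every $J=\lceil\frac1{12}\log_2m\rceil$ steps.

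> **Algorithm 1.** For $k=0,\dots,\lceil\log_2p\rceil-1$, with $i=k\bmod J$:
> 1. Exchange $\lambda_k$ between neighbors. Reduce $M(\lambda_k)d=-g(\lambda_k)$ to $S_kx=r_k$.
> 2. If $i=0$, factor $\tilde S=S_k$.
> 3. Starting from $x=0$, repeat $x\leftarrow x+\tilde S^{-1}(r_k-S_kx)$ a total of $2^i$ times.
> 4. Extend $x$ to $\tilde d_k$ by back substitution, and set $\lambda_{k+1}=\lambda_k+\tilde d_k$.

**Theorem 1.** *On every connected network and for every $p>1$, Algorithm 1 is algebraic, has order $p$, and costs*
$$O\Big(m\log(2p)+\frac{m^{3/2}}R\Big(1+\frac{\log p}{\log m}\Big)\Big).$$

*Proof.* Consider a phase of at most $J$ steps that begins with a factorization at error $\varepsilon$. Suppose that the error before its step $i$ is $O(\varepsilon^{2^i})$. The exact Newton direction then has size $O(\varepsilon^{2^i})$. Lipschitz continuity gives $\|I-\tilde S^{-1}S_k\|=O(\varepsilon)$, so lines 3 and 4 compute this direction with relative error $O(\varepsilon^{2^i})$. The next error is therefore $O(\varepsilon^{2^{i+1}})$. Hence every step doubles the order.

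A phase contains one factorization and fewer than $2^J\le2m^{1/12}$ inner iterations. By Lemma 4, these cost $O(W)$ in total. There are $O(1+\log p/\log m)$ phases. The remaining operations cost $O(m+m^{5/4}/R)$ per step, and $m^{5/4}=O(m^{3/2}/\log m)$. ∎

## V. LOWER BOUNDS

We track perturbations of the costs that leave the messages unchanged to first order but move the optimum.

### A. A Family of Inputs

Fix an algebraic protocol of cost $K$ and an integer $N\ge1$. The parameters are $t>0$ and $\omega=(\sigma,\chi,\theta)$, where $\sigma\in\mathbb R^V$, $\chi\in\mathbb R^E$ and $\theta=(\theta_{e,l})_{e\in E,\,0\le l\le N}$. Define
$$Q_e(Y)=t\theta_{e,0}+\sum_{l=1}^N\theta_{e,l}Y^l,\qquad f_e(Y)=\chi_e+Q_e\big(Y-(A^{\mathsf T}\sigma)_e\big)\quad(|Y|\le1).$$
Extend $f_e$ affinely outside $[-1,1]$ with matching slopes, and let $\Phi_e$ be the convex conjugate of $\int_0^Yf_e$. Put $b=A\chi$ and $\lambda_0=\sigma$.

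Choose $U$ so that each $\theta_{e,1}$ is near a point of $(1/\Gamma,1/\gamma)$ and all other coordinates are near zero. The family is then semialgebraic and satisfies Assumption 1. For $N=1$ the costs are quadratic.

Write $y=A^{\mathsf T}(\lambda^\star-\sigma)$ and $\hat y=A^{\mathsf T}(\hat\lambda-\sigma)$. For small $t$, optimality reads $AQ(y)=0$. By the implicit function theorem, $y$ is analytic in $(\omega,t)$ and divisible by $t$. By Lemma 1, we may assume that the communication pattern is constant and that all messages and outputs are regular. We list messages in order of time. When an edge set is used as a set of coordinates, it stands for the $\theta_{e,l}$ of its edges.

A vector $u$ in the $\theta$-coordinates defines vectors $c_l(u)\in\mathbb K^E$ through
$$tu_{e,0}+\sum_{l\ge1}u_{e,l}Y^l=\sum_{l\ge0}c_l(u)_e\,(Y-y_e)^l.\tag{2}$$
Thus $c_0(u)$ perturbs the flows at the optimum, and $c_1(u)$ perturbs the conductances. If $u$ is integral, so is each $c_l(u)$. Since $t$ divides $y_e$, the polynomials $t$ and $(Y-y_e)^l$, $1\le l\le N$, come from integral vectors.

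Let $A_0$ be $A$ with one row deleted. For conductances $c$, put
$$\Pi(c)=A_0^{\mathsf T}\big(A_0\operatorname{diag}(c)A_0^{\mathsf T}\big)^{-1}A_0.$$
Differentiating $AQ(y)=0$ and (2) gives
$$D_uy=-\Pi(Q'(y))\,c_0(u),\tag{3}$$
$$c_l(D_vu)=D_vc_l(u)-(l+1)\,c_{l+1}(u)\circ D_vy,\tag{4}$$
where $\circ$ is the entrywise product. The matrix in (3) is integral, and its constant term is $\bar\Pi=\Pi((\theta_{e,1})_e)$.

If $\mathcal G$ is 2-connected, then
$$\bar\Pi_{ee'}\ne0\quad\text{for all }e\ne e'.\tag{5}$$
Indeed, take a connected spanning subgraph whose only cycle contains $e$ and $e'$. Give its edges conductance one and all others conductance zero. At this point the rational function $\Pi_{ee'}$ equals $\pm1$ divided by the length of the cycle.

The next lemma turns an undetected perturbation into one fixed hard instance.

**Lemma 5.** *Suppose that $u$ is integral and that, for some edge $e$, $D_u\hat y_e=0$ and $\nu(D_uy_e)\le\rho\tau$. Then there are an instance, a nonconstant vector $\xi$ and $c>0$ such that the protocol started at $\lambda^\star+t\xi$ has error at least $ct^\rho$ for all small $t>0$. If $N=1$, the instance is quadratic.*

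We also need to bound how quickly messages can reveal the cost of one edge. The point of the bound is that each message is charged according to the accuracy available when it was sent.

**Lemma 6.** *Fix an edge $e$ and $k<N$. Let $T_0$ be the space of vectors supported on $e$. For $1\le i\le k$, let $T_i$ be the kernel of a linear functional on $T_{i-1}$, and suppose that some integral $v_i$ satisfies $D_{v_i}T_i\subseteq T_i$ and $\nu(D_{v_i}y_e)\le\alpha_i$. Put*
$$\eta=\tau+\sum_{i=1}^k(k-i+2)\alpha_i.$$
*Then $T_k$ contains integral vectors $u,u'$ with*
$$\nu(c_0(u))\le\eta,\qquad c_0(u')=0,\qquad\nu(c_1(u'))\le\eta.$$

### B. The Cost of Doubling the Order

**Theorem 2.** *Let $\mathcal G$ be 2-connected with a matching of size $\mu\ge4$, and put $B=\lfloor\mu/4\rfloor$. For every $R$, a superlinear algebraic protocol has cost $K>B$, and one of order $p$ has $K\ge B\log_{16}p$.*

*Proof.* Take $N=K+1$, and define the spaces $T_j(e)$ using all messages. Split the messages into $h=\max\{1,\lceil K/B\rceil\}$ consecutive epochs of at most $B$ messages each. By Lemma 2, $T_j(e)$ changes only when an endpoint of $e$ sends a message. It is also preserved by $D_v$ whenever $v\in T_j(e')$ and $e'$ is disjoint from $e$.

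Put $a_i=16^{i-1}\tau$. We claim that at the end of epoch $i$, at least two matching edges $e$ have an integral $u$ in their current space with $\nu(c_0(u))\le a_i$.

Assume this for earlier epochs, and let $e$ be any matching edge. For each earlier epoch $i-d$, one of its two edges differs from $e$. By (3) and (5), the vector $v$ on that edge satisfies $\nu(D_vy_e)\le a_{i-d}$. The spaces are nested, so this $v$ serves in Lemma 6 for every message of that epoch.

Let $k_{e,d}$ count the messages sent by endpoints of $e$ in epoch $i-d$. Summing over the matching,
$$\sum_e\sum_{d\ge0}2^{-d}k_{e,d}<2B\le\mu/2.$$
Hence at least two matching edges have $k_{e,d}<2^d$ for all $d$, and in particular $k_{e,0}=0$. Apply Lemma 6 to such an edge, listing only the messages its endpoints send. A message of epoch $i-d$ has coefficient at most $2^{d+1}$. For $i=1$ we get $\eta=\tau$, and for $i\ge2$,
$$\eta\le\tau+\sum_{d\ge1}2\cdot4^d\,16^{-d}a_i=\tau+\tfrac23a_i\le a_i.$$
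This proves the claim.

Take the resulting $u$ after the last epoch, and take another matching edge $e'$. Lemma 2(a) gives $D_u\hat y_{e'}=0$, while (3) and (5) give $\nu(D_uy_{e'})\le16^{h-1}\tau$. By Lemma 5, superlinearity requires $h\ge2$, and order $p$ requires $p\le16^{h-1}\le16^{K/B}$. ∎

### C. The Cost of Crossing a Cut

For a partition $V=V_1\cup V_2$, let $E_i$ be the set of edges inside $V_i$. Let $r$ be the rank over $\mathbb F$ of the block $\bar\Pi_{E_1E_2}$. Factor this block as $F_1F_2^{\mathsf T}$, where each $F_i$ has $r$ independent columns.

**Definition 3.** The cut is *rich of rank $r$* if, for $i=1,2$, the $r(r+1)/2$ entrywise products of pairs of columns of $F_i$, squares included, are linearly independent.

Equivalently, $x\mapsto F_i^{\mathsf T}\operatorname{diag}(x)F_i$ maps onto the symmetric $r\times r$ matrices. This property depends only on the column space of $F_i$.

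Fix a rich cut of rank $r\ge4$, and now put $B=\lfloor r^2/16\rfloor$. Define $T_j(E_1)$ and $T_j(E_2)$ using only the messages sent between the two sides. Each side can simulate its internal communication, so Lemma 2(b) applies. For an integer $a$, consider the subspace of $\mathbb F^r$
$$Z^i_j(a)=\big\{F_i^{\mathsf T}[s^{-a}c_0(u)]:\ u\in T_j(E_i)\text{ integral},\ \nu(c_0(u))\ge a\big\}.$$
If $v$ represents $z\in Z_j^2(a)$, then (3) gives
$$[s^{-a}D_vy]_{E_1}=-F_1z,\tag{6}$$
and likewise with the sides exchanged. Call time $j$ *$a$-good* if both $Z_j^1(a)$ and $Z_j^2(a)$ have dimension at least $3r/4$.

The next lemma says that, while the conductances remain uncertain, each side's undetected perturbations replenish those of the other.

**Lemma 7.** *Let time $j$ be $a$-good, and let $\eta\ge0$ be an integer. Suppose that for $i=1,2$ and every $e\in E_i$, some integral $u\in T_j(E_i)$ supported on $e$ has $c_0(u)=0$ and $\nu(c_1(u))\le\eta$. Then time $j+B$ is $(a+B\eta)$-good.*

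**Theorem 3.** *Suppose that $\mathcal G$ has $h$ rich cuts of rank $r\ge4$ with pairwise disjoint sets of crossing edges. Let $B=\lfloor r^2/16\rfloor$, and consider an algebraic protocol of cost $K$.*

1. *If it is superlinear on quadratic instances, then $K>hB/R$.*
2. *If it has order $p$ and $\mathcal G$ is 2-connected, then $K\ge\dfrac{hB}{R}\cdot\dfrac{\log p}{\log(26B^5)}$.*

*Proof.* Take $N=1$ for part 1 and $N=K+B+1$ for part 2. The sender and recipient of a message are separated by at most $R$ of the cuts. Some cut is therefore crossed by $k\le RK/h$ messages. Pad these with zeros to form $I=\max\{1,\lceil k/B\rceil\}$ blocks of length $B$.

Put $\varrho=5B^2$ and $a_i=(26B^5)^{i-1}\tau$. We show that time $iB$ is $a_i$-good for $1\le i\le I$. Part 1 needs only the first block.

*The first block.* The polynomial $t$ on each edge shows that time $0$ is $\tau$-good. The polynomials $Y-y_e$ satisfy the hypothesis of Lemma 7 with $\eta=0$. Hence time $B$ is $\tau$-good.

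*Later blocks.* Say that $e\in E_1$ *moves at level $\alpha$ in block $i$* if some integral $v\in T_{iB}(E_2)$ has $\nu(D_vy_e)\le\alpha$. Define this symmetrically for $E_2$. By nesting and Lemma 2(b), such a $v$ serves in Lemma 6 throughout block $i$.

Suppose that $\alpha\ge\tau$ and that $e$ moves at level $4^{-d}\alpha$ in block $i-d$ for all $0\le d<i$. Then Lemma 6 applies at time $iB$, with
$$\eta\le\tau+\sum_{d\ge0}2(d+1)B^2\,4^{-d}\alpha=\tau+\tfrac{32}9B^2\alpha\le\varrho\alpha.\tag{7}$$

Assume inductively that time $iB$ is $a_i$-good, and that every edge of $E_1\cup E_2$ moves at level $\varrho a_{i'}$ in each block $i'<i$. Note that $\varrho a_{i-d}\le4^{-d}a_i$ for $d\ge1$.

By (6), some $e\in E_1$ moves at level $a_i$ in block $i$. Applying (7) with $\alpha=a_i$ gives an integral $u\in T_{iB}(E_1)$, supported on $e$, with $\nu(c_0(u))\le\varrho a_i$. By (3) and (5), every edge of $E_2$ then moves at level $\varrho a_i$ in block $i$. The same holds for $E_1$ by symmetry.

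Now apply (7) to every edge with $\alpha=\varrho a_i$. This verifies the hypothesis of Lemma 7 with $\eta=\varrho^2a_i$. The spaces $Z_j^1(a)$ and $Z_j^2(a)$ grow with $a$, and $a_i+B\varrho^2a_i\le a_{i+1}$. So time $(i+1)B$ is $a_{i+1}$-good.

*The output.* If time $IB$ is $a_I$-good, (6) gives an integral $v\in T_{IB}(E_2)$ and an edge $e\in E_1$ with $\nu(D_vy_e)=a_I$. Lemma 2(a) gives $D_v\hat y_e=0$. By Lemma 5, superlinearity excludes $I=1$, so $k>B$. Likewise, order $p$ requires $p\le(26B^5)^{I-1}\le(26B^5)^{k/B}$. ∎

### D. Matching Bounds

**Lemma 8.** *In the grid with $w\ge5$ rows and $5w$ columns, the cut after column $\ell$ is rich of rank $w-1$ whenever $2w\le\ell\le3w$.*

**Theorem 4.** *Let $m\ge250$, $R\ge1$ and $p>1$. Under Assumption 1, the least cost of an algebraic $R$-hop protocol of order $p$, maximized over connected networks with at most $m$ edges, is*
$$\Theta\Big(m\log(2p)+\frac{m^{3/2}}R\Big(1+\frac{\log p}{\log m}\Big)\Big).$$
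*For superlinear convergence it is $\Theta(m+m^{3/2}/R)$. The constants are absolute.*

*Proof.* Theorem 1 gives the upper bounds. For the lower bounds, take the grid of Lemma 8 with $w=\lfloor\sqrt{m/10}\rfloor$. It has $10w^2-6w$ edges, is 2-connected, and has a matching of size $2w^2$. Theorem 2 gives the first term. The grid also has $w+1$ edge-disjoint rich cuts of rank $w-1$, so Theorem 3 gives the second. ∎

The proof of Lemma 8 certifies richness by evaluating minors at one choice of conductances. An extra edge inside a side can be given conductance zero there. Adding a diagonal to a corner cell therefore preserves the bounds and makes the network non-bipartite, as assumed in [1].

The grid has small algebraic connectivity. The following corollary covers better connected networks.

**Corollary 1.** *For all $w\ge5$ and $h\ge1$, there is a network of bounded degree with $n=5w^2h$ nodes and $\kappa(\mathcal L)=\Theta(w^2)$ on which every superlinear algebraic protocol costs $\Omega(n\sqrt{\kappa(\mathcal L)}/R)$. On every connected network of bounded degree, an exact Newton step costs $O(n+n\sqrt{\kappa(\mathcal L)}\log n/R)$.*

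*Proof.* Take $h$ grids and place an expander of bounded degree on the union of their last columns. Consider the $h(w+1)$ cuts whose side $V_1$ is the first $\ell$ columns of one grid, $2w\le\ell\le3w$. Each has rank at most $w-1$, as in the proof of Lemma 8.

Give conductance one to the grid edges and to $h-1$ expander edges that join the grids in a tree, and zero to the rest. The block of $\Pi$ within each grid then equals that of an isolated grid. The same minors show that all these cuts are rich, and Theorem 3 gives $\Omega(nw/R)$.

To bound $\kappa$, let $\pi(v)$ be the last node in the row of $v$, and let $\bar x$ be the mean of $x$ over the last columns. Cauchy–Schwarz along rows and the spectral gap of the expander give
$$\sum_v(x_v-\bar x)^2\le2\sum_v(x_v-x_{\pi(v)})^2+2\sum_v(x_{\pi(v)}-\bar x)^2=O(w^2)\,x^{\mathsf T}\mathcal Lx.$$
So $\kappa=O(w^2)$. The test vector equal to the number of columns from $v$ to $\pi(v)$ on one grid, and zero elsewhere, gives $\kappa=\Omega(w^2)$.

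For the upper bound, collect the Newton system at one node. The diameter of a connected graph is $O(\sqrt{\kappa(\mathcal L)}\log n)$ [19]. ∎

## VI. CONCLUSIONS

For algebraic protocols on worst-case networks, fast local convergence has two costs. Each doubling of the order takes $\Theta(m)$ messages, however far a message may travel. Each increase of the order by a factor polynomial in $m$ takes a further $\Theta(m^{3/2}/R)$, as does the first superlinear step. Newton's method with fresh local Hessians and an occasional global factorization attains both bounds.

On 2-connected expanders of bounded degree with $R=1$, our bounds for a superlinear step are $\Omega(n)$ and $O(n\log n)$. We leave this gap open, together with the cost of limiting the memory of the centers.

## APPENDIX

**Proof of Lemma 1.** By standard properties of semialgebraic functions [20], there is a nonzero polynomial $\Delta(\omega,t)$ with the following property. Off its zero set, each given function is continuous and is a root of a polynomial over $\mathbb R[\omega,t]$ whose leading coefficient and discriminant divide $\Delta$.

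Write $\Delta=t^c\Delta_1$ with $\Delta_1(\omega,0)\not\equiv0$, and choose $\omega^\circ\in U$ with $\Delta_1(\omega^\circ,0)\neq0$. Over a small complex polydisc around $\omega^\circ$, times a punctured disc in $t$, the roots form a finite covering. A substitution $t=s^\tau$ makes them single-valued. They grow at most like a power of $1/|s|$, so multiplying by a power of $s$ makes them holomorphic. On the connected real region where $t>0$, each function coincides with one root. ∎

**Proof of Lemma 2.** (a) Let $\rho$ be the largest rank attained by the Jacobian of $z_1,\dots,z_j$ in the $P$-coordinates. It is attained on a dense open set. There, with the other variables fixed, the level sets are manifolds tangent to the kernel of the Jacobian, and $x$ is constant on them. So all minors of size $\rho+1$ still vanish identically after the gradient of $x$ is appended. A regular function vanishes identically exactly when its series does. Hence the gradient of $x$ lies in the $\mathbb K$-span of the other rows.

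(b) Put $u'=D_vu\in\mathbb K^P$ and $v'=D_uv\in\mathbb K^{P'}$. The operator $D_{u'}-D_{v'}=D_vD_u-D_uD_v$ annihilates $z_1,\dots,z_j$. Suppose that $u'\in T_{i-1}(P)$ and $v'\in T_{i-1}(P')$, with $i\le j$. By (a), one of $D_{u'}z_i$ and $D_{v'}z_i$ vanishes, and so both do. Induction on $i$ finishes the proof. ∎

**Proof of Lemma 3.** Put $\phi(x)=2m(x/\ell)^6$. In the graph induced by the unassigned nodes, find the largest integer $\rho$ for which some ball $C$ of radius $\rho$ has $\operatorname{vol}(C)\ge\phi(\rho)$. Volumes always use degrees in $\mathcal G$. Make $C$ a part and repeat. Since $\phi(1)\le1$ and volumes are at most $2m$, we have $1\le\rho\le\ell$.

By maximality, every ball of radius $\rho+1$ has volume below $\phi(\rho+1)$. Balls only shrink as nodes are removed, so later radii are at most $\rho$. Thus $C$ and all later parts have volume below $\phi(\rho+1)$.

The number of edges from $C$ to unassigned nodes is at most
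$$\phi(\rho+1)-\phi(\rho)\le\frac{6\phi(\rho+1)}{\rho+1}.$$
Their total weight is therefore at most $6\phi(\rho+1)(2m)^{1/6}/\ell$. Use $\phi(\rho+1)\le64\phi(\rho)\le64\operatorname{vol}(C)$ and sum over the parts. ∎

**Proof of Lemma 4.** Put $\ell_0=\lceil(2m)^{1/4}\rceil$ and $\ell_i=2^i\lceil\sqrt m\rceil$ for $i\ge1$. Let $h\ge1$ be least with $\ell_h\ge n$. Apply Lemma 3 at the scales $\ell_0,\dots,\ell_{h-1}$. Let $\mathcal P_i$ be the common refinement of the partitions at scales $\ell_i,\dots,\ell_{h-1}$, and let $\mathcal P_h=\{V\}$. Choose a center in every part. The partition in the lemma is $\mathcal P_0$.

Nodes in one part of $\mathcal P_i$ are within distance $2\ell_i$ in $\mathcal G$. An edge leaving such a part is cut at one of these scales, so
$$\sum_{C\in\mathcal P_i}\operatorname{vol}(C)^{1/6}\operatorname{cut}(C)=O(m^{7/6}/\ell_i).\tag{8}$$
Moving a number over distance $\ell$ costs at most $1+\ell/R$ messages.

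*Part 1.* Send the rows and the right-hand side to the centers of $\mathcal P_0$, at cost $O(m(1+\ell_0/R))$. Elimination and back substitution then take place at these centers. Returning the solution costs no more.

*Part 2.* Let $\partial C$ be the nodes of $C$ with a neighbor outside $C$. Let $S_C$ be the Schur complement of $M[C,C]$ onto $\partial C$. The matrix $S(M)$ consists of the blocks $S_C$, $C\in\mathcal P_0$, and the original entries between parts. By (8), there are $O(m^{11/12})$ edges between parts. A multiplication moves two numbers per such edge over distance $O(\ell_0)$.

*Part 3.* Going up the hierarchy, each part $C$ sends its parent a packet that determines $S_C$ and the entries on the edges leaving $C$. The packet of a single node is its row. The packet of a part is the shorter of two lists: the concatenation of its children's packets, or the required entries themselves. Its length is at most $2\min\{\operatorname{vol}(C),\operatorname{cut}(C)^2\}$.

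From its children's packets, the center of $C$ assembles the Schur complement of $M[C,C]$ onto the union of their boundaries. From this matrix it obtains $S_C$.

At level $0$ the packets have total length $O(m)$. At level $i\ge1$, by (8), their total length is at most
$$2\sum_C\operatorname{vol}(C)^{1/4}\operatorname{cut}(C)^{3/2}\le2\Big(\sum_C\operatorname{vol}(C)^{1/6}\operatorname{cut}(C)\Big)^{3/2}=O(2^{-3i/2}m).$$
Packets of level $i$ travel distance $O(2^i\sqrt m)$. The costs form convergent geometric series with sum $O(W)$.

To apply $S(M)^{-1}$, the centers use the stored matrices for forward elimination and back substitution. Each part sends its parent the reduced right-hand side on $\partial C$ and receives the solution on $\partial C$. By (8), this costs
$$O\Big(m^{11/12}\Big(1+\frac{\sqrt m}R\Big)+\sum_{i=1}^{h-1}\frac{m^{7/6}}{\ell_i}\Big(1+\frac{\ell_i}R\Big)\Big)=O(Wm^{-1/12}).\qquad∎$$

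**Proof of Lemma 5.** By (1), $\nu(y_e-\hat y_e)\le\rho\tau$. Choose $\omega^\circ\in U$ at which the leading coefficient of $y_e-\hat y_e$ is nonzero and $A\theta_0^\circ\ne0$, where $\theta_0^\circ=(\theta^\circ_{e,0})_e$. Along any curve $\omega(t)\to\omega^\circ$, we then have $|y_e-\hat y_e|\ge ct^\rho$ for small $t$. It remains to find such a curve along which the instance is constant.

Take the instance given by $(\omega^\circ,0)$. Call its flow functions $f^\circ_e$, and note that its optimum is $\sigma^\circ$. Put $C=\operatorname{diag}(\theta^\circ_{e,1})$ and solve $ACA^{\mathsf T}\xi=A\theta_0^\circ$. The vector $\xi$ is nonconstant. Set
$$\sigma(t)=\sigma^\circ+t\xi,\qquad\chi(t)=\chi^\circ+t(CA^{\mathsf T}\xi-\theta_0^\circ).$$
Then $A\chi(t)=A\chi^\circ$.

Define $\theta(t)$ by re-expanding the polynomial $f_e^\circ-\chi_e(t)$ around $(A^{\mathsf T}\sigma(t))_e$. Its constant term is $t\theta^\circ_{e,0}+O(t^2)$, and its other coefficients tend to $\theta^\circ_{e,l}$. So $\omega(t)\to\omega^\circ$. Along this curve the costs and $b$ are fixed, and the starting point is $\sigma^\circ+t\xi$. ∎

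**Proof of Lemma 6.** Here $c_l$ denotes the entry on $e$. Let $\operatorname{Wr}_j(T)$ be the least value of
$$\nu\big(\det(c_l(u_a))_{0\le a,l<j}\big)$$
over integral $u_0,\dots,u_{j-1}\in T$. The polynomials $t,(Y-y_e),\dots,(Y-y_e)^{k+1}$ show that $\operatorname{Wr}_{k+2}(T_0)\le\tau$. We claim that
$$\operatorname{Wr}_j(T_i)\le\operatorname{Wr}_{j+1}(T_{i-1})+j\alpha_i.\tag{9}$$
Iterating (9) gives $\operatorname{Wr}_2(T_k)\le\eta$. In an optimal pair, subtract an integral multiple of one vector from the other to make $c_0(u')=0$. The determinant becomes $\pm c_0(u)c_1(u')$. Both factors are integral, so the lemma follows.

To prove (9), assume its right side is finite and take $j+1$ optimal vectors in $T_{i-1}$. Choose one on which the functional defining $T_i$ has least valuation. Subtracting integral multiples of it places the other $j$ vectors in $T_i$ and preserves the determinant. Expand the determinant along the chosen vector. This shows that the other $j$ vectors have a minor $\Delta$, on some columns $I\subset\{0,\dots,j\}$, with $\nu(\Delta)\le\operatorname{Wr}_{j+1}(T_{i-1})$.

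Fix an irrational $\zeta>\alpha_i$. Define the *weight* of $u\neq0$ as $\min_l\{\nu(c_l(u))+l\zeta\}$, and its *index* as the unique minimizer. The weights of our $j$ vectors sum to at most
$$\nu(\Delta)+\zeta\sum_{l\in I}l.\tag{10}$$
If two vectors have the same index, cancel that coefficient in the heavier one (either one, in a tie) using an integral multiple of the other. Its weight increases strictly, and $\Delta$ is unchanged. Only finitely many weights lie below (10), so eventually the indices are distinct.

Next, let $u$ have index $l\ge1$, and consider (4) with $v=v_i$. The term $-l\,c_l(u)D_vy_e$ of $c_{l-1}(D_vu)$ has smaller weight than $u$, because $\nu(D_vy_e)<\zeta$. The other terms containing $D_vy_e$ are strictly heavier than this term. By (1), the terms $D_vc_{l'}(u)$ weigh at least as much as $u$. So $D_vu$ is an integral vector of $T_i$ with index $l-1$ and smaller weight.

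Repeating this, we make the indices exactly $0,\dots,j-1$ without increasing any weight. In the determinant on these columns, the diagonal term then has strictly least valuation. By (10), that valuation is at most
$$\nu(\Delta)+\zeta\Big(\sum_{l\in I}l-\sum_{l<j}l\Big)\le\nu(\Delta)+j\zeta.$$
Letting $\zeta$ decrease to $\alpha_i$ proves (9). ∎

**Proof of Lemma 7.** For $k\ge j$, define the $\mathbb F$-space of symmetric matrices
$$\mathcal S_k=\big\{F_1^{\mathsf T}\operatorname{diag}([s^{-\eta}c_1(u)])F_1:\ u\in T_k(E_1)\text{ integral},\ c_0(u)=0,\ \nu(c_1(u))\ge\eta\big\}.$$
Multiply the vectors in the hypothesis by suitable powers of $s$. Richness then shows that $\mathcal S_j$ contains every symmetric matrix.

*One message lowers the dimension of each of $\mathcal S_k$ and $Z_k^i(a')$ by at most one.* Take two admissible vectors $u,u'$ with independent images, ordered so that $\nu(D_uz_{k+1})\le\nu(D_{u'}z_{k+1})$. Subtracting an integral multiple of $u$ from $u'$ gives a vector that is admissible at time $k+1$. Its image is a nonzero vector in the plane of the two images. The new space thus meets every plane of the old one, so it has codimension at most one.

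*We have $\mathcal S_kZ_k^2(a')\subseteq Z_k^1(a'+\eta)$.* Let $u$ represent $S\in\mathcal S_k$, and let $v$ represent $z\in Z_k^2(a')$. By Lemma 2(b), $D_vu$ is an integral vector of $T_k(E_1)$. By (4), $c_0(D_vu)=-c_1(u)\circ D_vy$. By (6), $D_vu$ therefore represents $Sz$.

Now let $j<k\le j+B$, and suppose that time $k-1$ is $a'$-good. The space $Z=Z_k^2(a')$ has dimension at least $3r/4-1\ge r/2$. Let $Y$ be the annihilator of $Z_k^1(a'+\eta)$. Every $S\in\mathcal S_k$ satisfies $x^{\mathsf T}Sz=0$ for $x\in Y$ and $z\in Z$.

The kernel of symmetrization on $Y\otimes Z$ is $\Lambda^2(Y\cap Z)$, whose dimension is at most half that of $Y\otimes Z$. So these equations impose at least $\frac12\dim Y\dim Z$ independent conditions on a symmetric matrix. Hence
$$\tfrac r4\dim Y\le\operatorname{codim}\mathcal S_k\le B\le r^2/16,$$
and $\dim Y\le r/4$. The same holds with the sides exchanged, so time $k$ is $(a'+\eta)$-good. Apply this $B$ times. ∎

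**Proof of Lemma 8.** For positive conductances, a column of $\Pi_{E_1E_2}$ lists the potential differences in $V_1$ caused by sources in $V_2$. These depend linearly on the $w$ currents crossing the cut, which sum to zero. The rank over $\mathbb F$ is therefore at most $w-1$.

It suffices to find, at unit conductances, $w-1$ vectors in the column space whose pairwise products are independent. Those vectors then form a basis of the column space, so some $w-1$ columns also have independent products. The minors that witness this are nonzero rational functions, and so are nonzero in $\mathbb F$. The other side follows by reflection.

Put $v_a(i)=\cos(\pi a(i-\frac12)/w)$ for $1\le i\le w$. For $1\le a<w$, define $\vartheta_a>0$ by $\cosh\vartheta_a=2-\cos(\pi a/w)$. These numbers increase strictly with $a$. The function
$$\varphi_a(i,j)=v_a(i)\cosh\big(\vartheta_a(j-\tfrac12)\big)$$
satisfies $\mathcal L\varphi_a=0$ outside the last column. Hence $\mathcal L\varphi_a=Ax$ for some $x$ supported on $E_2$, and the differences of $\varphi_a$ on $E_1$ lie in the column space. On the edge from $(i,j)$ to $(i,j+1)$, the difference is $2\sinh(\vartheta_a/2)\,v_a(i)\sinh(\vartheta_aj)$.

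A dependence among the products would thus give coefficients $\alpha_{ab}$, not all zero, with
$$\sum_{1\le a\le b<w}\alpha_{ab}\sinh(\vartheta_aj)\sinh(\vartheta_bj)\;v_a\circ v_b=0\tag{11}$$
for $1\le j<\ell$. The left side is even in $j$ and vanishes at $0$. So it vanishes at $2\ell-1\ge4w-1$ points.

The vectors $v_0,\dots,v_{w-1}$ form a basis, and
$$2\,v_a\circ v_b=v_{b-a}+v_{a+b},\qquad v_w=0,\qquad v_{2w-d}=-v_d.$$
At most $(w-1-d)+2\lfloor d/2\rfloor\le w-1$ pairs contribute to the coefficient of $v_d$ in (11). That coefficient is a combination of at most $4(w-1)$ real exponentials in $j$. A nonzero such combination has fewer real zeros than terms. Hence (11) holds for all real $j$.

Among the pairs with $\alpha_{ab}\ne0$, keep those that maximize $\vartheta_a+\vartheta_b$. Letting $j\to\infty$ shows that $\sum\alpha_{ab}\,v_a\circ v_b=0$ over these pairs. Their intervals $[a,b]$ are nested, because $\vartheta$ is increasing.

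Take the innermost pair $(a,b)$ and put $d=b-a$. Every other retained pair has $b'-a'>d$. Every retained pair has $a'+b'>d$ and $2w-a'-b'>d$. The coefficient of $v_d$ is therefore $\alpha_{ab}/2\ne0$, a contradiction. ∎
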